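# Haar Randomness of Eigenstates in Translation Invariant Spin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many eigenstates of a translation invariant chain of $L$ spins with Gaussian interaction of range $\ell$ behave like independent Haar random states. Up to a factor $2^{o(L)}$, the answer in the bulk of the spectrum is $2^{2\ell-L}$. Fewer eigenstates can be coupled to independent random states of the same momenta at vanishing mean square distance, while more are almost orthogonal to them in every coupling. For a single eigenstate the transition is at $\ell/L=1/2$, and this holds up to the spectral edges.

**Keywords:** Random states, Eigenstate thermalisation, Translational invariance, Quantum spin systems

## 1 Introduction

A standard explanation of thermalisation in isolated quantum systems is that energy eigenstates resemble random vectors. This picture goes back to Berry [2] and underlies the *Eigenstate Thermalisation Hypothesis (ETH)* [3, 4]. It is much stronger than the ETH, since it also predicts nonlinear quantities, such as Page's value of the entanglement entropy [5].

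For short range interactions the picture cannot be taken literally. Most eigenstates of a translation invariant chain look random on small blocks [6], but their entanglement falls short of that of random states [7, 8]. Moreover, some states are far from all eigenstates of non-trivial local Hamiltonians [9], and a single eigenstate can determine such a Hamiltonian [10].

At the other extreme, the ETH is known for Wigner matrices [11] and correlated mean-field matrices [12], and for permutation invariant ensembles with delocalised eigenvectors [13]. Projections of the eigenvectors of generalised Wigner matrices are asymptotically Gaussian [14, 15].

The translation invariant ensemble of Ref. [16] connects these extremes through a tunable interaction range $\ell\le L$. Sugimoto, Henheik, Riabov and Erdős [1] proved the ETH for it at $\ell=L$, where every momentum block is a GUE matrix and the eigenstates are exactly Haar distributed. For $\ell<L$ this unitary invariance is lost, and the mean-field condition of [12] can fail by a factor $2^{L-\ell}$. It is therefore natural to ask *how long the range must be for the eigenstates to remain random states, and how many of them are random at once*.

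In this paper we answer both questions. Put $K_c=2^{2\ell-L}$. We show that any $K$ bulk eigenstates are within Wasserstein distance $2^{o(L)}\sqrt{K/K_c}$ of independent Haar random states of the same momenta, and that this speed is optimal for pairs. A slower speed holds on the entire spectrum. For $K\gg L^2K_c$, on the other hand, the distance tends to that of orthogonal vectors. For $\ell=L$ the question reduces to comparing the columns of a Haar matrix with independent vectors, cf. [17].

## 2 Setup

We consider $L$ spins on the torus $\mathbb Z/L\mathbb Z$, with Hilbert space $\mathcal H=(\mathbb C^2)^{\otimes L}$ and translation operator $T$.

**Definition 2.1** (Hamiltonian [1, 16]). For $1\le \ell\le L$, let
$$H=\sum_{j=0}^{L-1}T^{-j}(h\otimes I)T^j,\qquad h=\sum_{p_1,\dots,p_\ell=0}^3J_{p_1,\dots,p_\ell}\,\sigma_1^{(p_1)}\cdots\sigma_\ell^{(p_\ell)},$$
where $\sigma^{(p)}$ are the Pauli matrices and the coefficients are i.i.d. centred real Gaussians.

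We set
$$N=2^L,\qquad D=2^\ell,\qquad m=L-\ell,\qquad M=2^m,\qquad K_c=D/M=N/M^2 .$$
Vectors in $\mathcal H=\mathbb C^D\otimes\mathbb C^M$ are also viewed as $D\times M$ matrices, whose rank is the *Schmidt rank*. Operators on one factor are tacitly extended by the identity. Traces, ranks and Hilbert–Schmidt norms $\|\cdot\|_2$ refer to the space on which an operator is originally defined. We write $\operatorname{tr}_D,\operatorname{tr}_M$ for the partial traces, $\langle\cdot\rangle$ for the normalised trace, and $P^\perp=1-P$.

The variance of the coefficients does not affect the eigenvectors, and we choose it to be $M/D$. Then $h$ is a GUE matrix with density proportional to $e^{-\operatorname{tr}h^2/2M}$. In particular, $\|h\|\le3\sqrt N$ except with probability $Ce^{-cD}$, and
$$\mathbb E\,hXh=M\operatorname{tr}_DX. \tag{2.1}$$

Let $\Pi_k=L^{-1}\sum_je^{2\pi \mathrm ikj/L}T^{-j}$ be the projection onto the momentum sector $\mathcal H_k$, of dimension $n_k$. By [1, Lemma 2.2], $H=L\bigoplus_kH_k$, where $H_k$ is $\Pi_kh\Pi_k$ restricted to $\mathcal H_k$.

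**Definition 2.2** (Tuples of states). Given momenta $k_1,\dots,k_K$, not necessarily distinct, let $\mathbb S$ be the product of the unit spheres of the $\mathcal H_{k_i}$. We equip it with the uniform probability measure $\mu$ and the metric
$$d(\Psi,\Phi)^2=\frac1K\sum_{i=1}^K\|\psi_i-\phi_i\|^2 .$$
Let $\mathcal E\subset\mathbb S$ be the random set of orthonormal tuples in which each $\psi_i$ is an eigenvector of $H_{k_i}$. For fixed $\kappa\in(0,1)$, the set $\mathcal E_\kappa\subset\mathcal E$ of *bulk* tuples consists of those whose eigenvalues satisfy $|E_i|\le(2-\kappa)\sqrt{n_{k_i}}$.

**Definition 2.3.** An event holds *with very high probability* if, for every fixed $p$, it fails with probability at most $N^{-p}$ for large $L$, uniformly in all parameters that are not explicitly fixed. We write $X\prec Y$ if, for every fixed $\xi>0$, we have $X\le N^\xi Y$ with very high probability.

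## 3 Main result

**Theorem 3.1** (Number of random eigenstates). *Let $1\le\ell\le L$ and $1\le K\le N$, and let $k_1,\dots,k_K$ be arbitrary.*

*(i) For every deterministic $1$-Lipschitz function $F:\mathbb S\to\mathbb R$,*
$$\sup_{\Psi\in\mathcal E_\kappa}|F(\Psi)-\mu(F)|\prec\sqrt{\frac K{K_c}},\qquad \sup_{\Psi\in\mathcal E}|F(\Psi)-\mu(F)|\prec\sqrt{\frac K{K_c^{1/8}}}. \tag{3.1}$$

*(ii) There is a deterministic set $\mathcal X\subset\mathbb S$ that contains $\mathcal E$ almost surely and satisfies, with a universal constant $C$,*
$$\int d(\Phi,\mathcal X)\,\mathrm d\mu(\Phi)\ge\sqrt2-C\Big(L\sqrt{K_c/K}+L^{-1/4}\Big). \tag{3.2}$$

The first bound in (3.1) is optimal for $K=2$ (Lemma 3.9). The second one is not optimal, as the case $\ell=L$ shows. Part (ii) is proven in Section 4. It does not rule out the ETH for short ranges.

**Remark 3.2** (Couplings). Let $\Psi\in\mathcal E_\kappa$ be selected by any measurable rule. By (3.1) and Kantorovich–Rubinstein duality, $\Psi$ can be coupled to $\Phi\sim\mu$ so that $\mathbb E\,d(\Psi,\Phi)\le N^\xi\sqrt{K/K_c}$. If $K\gg L^2K_c$, then (3.2) gives $\mathbb E\,d(\Psi,\Phi)\ge\sqrt2-o(1)$ in every coupling. Taking $K=1$ and using also the second bound in (3.1), every eigenstate of a given sector is asymptotically Haar distributed if $\ell\ge(\frac12+\varepsilon)L$, and none is if $\ell\le L/2-2\log_2L$.

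**Corollary 3.3** (Entanglement and ETH). *Let $\mathrm{Ent}_X$ be the entanglement entropy of a set $X$ of sites, and let $\overline{\mathrm{Ent}}_{X,k}$ be its Haar average in $\mathcal H_k$. Let $\psi_\alpha^{(k)}$ be orthonormal eigenvectors of $H_k$, and let $A$ be deterministic with $\|A\|\le1$. Then the maxima of*
$$\big|\mathrm{Ent}_X(\psi_\alpha^{(k)})-\overline{\mathrm{Ent}}_{X,k}\big|\quad\text{and}\quad\Big|\langle\psi_\alpha^{(k)},A\psi_\beta^{(k')}\rangle-\delta_{\alpha\beta}\delta_{kk'}\frac{\operatorname{tr}\Pi_kA}{n_k}\Big|$$
*over all sets and indices are $\prec K_c^{-1/16}$. Over bulk eigenvectors they are $\prec K_c^{-1/2}$.*

*Proof.* The entropy is $CL$-Lipschitz [18, Lemma III.2]. Apply (3.1) with $K\le2$ and take a union bound over sets and momenta. ∎

Thus, for $\ell\ge(\frac12+\varepsilon)L$, even the ground state has the entanglement entropy of a random state across every cut, up to an exponentially small error.

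We prove the two bounds in (3.1) together, using the following parameters.

| Case | $\mathcal E_*$ | $\delta$ | $\theta$ | admissible energies |
|---|---|---|---|---|
| bulk | $\mathcal E_\kappa$ | $K_c^{-1/2}$ | $\kappa/4$ | $\lvert E_i\rvert\le(2-\kappa)\sqrt{n_{k_i}}$ |
| full | $\mathcal E$ | $K_c^{-1/16}$ | $L^2K_c^{-1/4}$ | $\lvert E_i\rvert\le2(1+\theta)\sqrt{n_{k_i}}$ |

In both cases we put $S=L^2N\delta^2$. The theorem rests on the fact that eigenstates avoid every set that is rare enough for random states.

**Proposition 3.4.** *Fix $\varepsilon>0$ and assume that*
$$\sqrt K\,\delta\le N^{-\varepsilon}. \tag{3.3}$$
*There is $C_0=C_0(\varepsilon,\kappa)$ with the following property. If a deterministic set $\Omega\subset\mathbb S$ satisfies $\mu(\Omega)\le\exp(-L^{C_0}K^2N\delta^2)$, then with very high probability every $\Psi\in\mathcal E_*$ is within distance $1/N$ of $\mathbb S\setminus\Omega$.*

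*Proof of Theorem 3.1(i).* Fix $\xi>0$ and let $\varepsilon=\xi/2$. If (3.3) fails, then $N^\xi\sqrt K\delta$ exceeds the diameter of $\mathbb S$ and there is nothing to prove. Otherwise we use concentration on products of spheres [19], which gives $\mu(|F-\mu(F)|>s)\le2e^{-cKNs^2/L}$. Hence Proposition 3.4 applies to $\Omega=\{|F-\mu(F)|>\frac12N^\xi\sqrt K\delta\}$. ∎

For the rest of this section we assume (3.3), take $L$ large, and let constants depend on $\varepsilon$ and $\kappa$. Note that
$$M\le N^{1/2-\varepsilon},\qquad KM\le D,\qquad \theta S\ge cL^2M^2 .$$
The proof of Proposition 3.4 has four steps.

1. A non-scalar operator on the last $m$ spins is far from preserving momentum (Lemma 3.5).
2. Eigenstates are controlled by a weight, which is bounded in terms of their reduced density matrix on these spins (Lemma 3.6).
3. There are no approximate eigenstates of low Schmidt rank (Lemma 3.7).
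4. The reduced density matrix of eigenstates is almost flat (Lemma 3.8).

Step 2 is a regularised Kac–Rice argument; see [20] for a Kac–Rice formula for eigenvectors in another model. Step 3 follows the treatment of compressible vectors in [21].

We view a tuple $\Psi$ as a vector in $\mathbf V=\bigoplus_i\mathcal H_{k_i}\subset\mathbb C^D\otimes\mathbb C^{KM}$, and define the $KM\times KM$ matrix
$$R_\Psi=M\operatorname{tr}_D|\Psi\rangle\langle\Psi| .$$
For such matrices and their $M\times M$ blocks, let $\|X\|_{\rm hs}^2=M^{-1}\operatorname{tr}X^*X$. Let $\boldsymbol\Pi$ be the projection onto $\mathbf V$, and $\det_{\mathbf V}$ the determinant of the compression to $\mathbf V$.

Let $\mathbb B\subset\mathbf V$ be the product of the unit balls, and $\nu$ the Lebesgue measure on $\mathbf V$ with $\nu(\mathbb B)=1$. We call $\Psi'\in\mathbb B$ *near* $\Psi$ if $\|\psi_i'-\psi_i\|\le2N^{-2}$ for all $i$. With $t=N^4$, $\mathbf H=\bigoplus_iH_{k_i}$, and $\mathbf E=(E_1,\dots,E_K)$ acting diagonally, the weights are
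$$w_{\mathbf E}(\Psi)=t^{2\dim\mathbf V}\exp\Big(\tfrac12|\mathbf E|^2-t^2\|(\mathbf H-\mathbf E)\Psi\|^2\Big),\qquad W_{\mathbf E}=\mathbb E\,w_{\mathbf E}.$$

Finally, $\hat\psi$ denotes the matrix $\psi$ with its singular values capped at $\sqrt{3/M}$, and $\hat\Psi=(\hat\psi_i)_i$. The map $\psi\mapsto\hat\psi$ is the projection onto the convex set $\{R_\psi\le3\}$, so it is $1$-Lipschitz.

**Lemma 3.5** (Step 1: Momentum sectors). *We have $|n_k-N/L|\le\sqrt N$ and*
$$\|\operatorname{tr}_D\Pi_k-n_k/M\|\le2. \tag{3.4}$$
*Moreover, for all $k,k'$ and every matrix $B$ on $\mathbb C^M$,*
$$\|\Pi_k^\perp B\,\Pi_{k'}\|_2^2\ge\frac{\varepsilon N}L\|B-\langle B\rangle\|_{\rm hs}^2. \tag{3.5}$$

**Lemma 3.6** (Step 2: Weight of eigenstates). *For $\Psi\in\mathbb B$,*
$$W_0(\Psi)\le e^{CLK^2M^2}\big/\det\nolimits_{\mathbf V}(R_\Psi+t^{-2}). \tag{3.6}$$
*If a deterministic set $\Omega\subset\mathbb B$ satisfies $\int_\Omega W_0\,\mathrm d\nu\le e^{-K^2S/2}$, then with very high probability every $\Psi\in\mathcal E_*$ has a point of $\mathbb B\setminus\Omega$ near it.*

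**Lemma 3.7** (Step 3: Vectors of low Schmidt rank). *With very high probability, for all $k$, all $|E|\le\sqrt N$ and all $u\in\mathcal H$ of Schmidt rank at most $N^{-\varepsilon}M$,*
$$\|u\|\le L^C\Big(\|\Pi_k^\perp u\|+N^{-1/2}\|\Pi_k(h-E)u\|\Big). \tag{3.7}$$

**Lemma 3.8** (Step 4: Flatness). *Let $\varphi=L^C\delta^2$ with a large constant $C$. With very high probability, every $\Psi'$ near a point of $\mathcal E_*$ satisfies*
$$\operatorname{rank}(\psi_i'-\hat\psi_i')\le\varphi M,\qquad\|\hat\psi_i'\|^2\ge1-\varphi\qquad(1\le i\le K), \tag{3.8}$$
$$\|R_{\hat\Psi'}-1\|_{\rm hs}^2\le K^2\varphi. \tag{3.9}$$

We shall use the *rank inequality*, a consequence of interlacing: if Hermitian matrices $X,Y$ differ by rank $r$, then $|\operatorname{tr}f(X)-\operatorname{tr}f(Y)|$ is at most $r$ times the total variation of $f$ on an interval containing both spectra.

*Proof of Proposition 3.4.* Let $\Psi'\in\mathbb B$ satisfy (3.8) and (3.9), and put $\hat R=R_{\hat\Psi'}$. For $x\ge0$ we have $\log(x+t^{-2})\ge x-1-CL(x-1)^2$. Together with (3.4), this gives
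$$\log\det\nolimits_{\mathbf V}(\hat R+t^{-2})\ge\operatorname{tr}\boldsymbol\Pi(\hat R-1)-CLN\|\hat R-1\|_{\rm hs}^2\ge-CLK^2N\varphi .$$
The compressions of $\hat R$ and $R_{\Psi'}$ to $\mathbf V$ differ by rank at most $2K\varphi MD$. The rank inequality and (3.6) therefore yield $W_0(\Psi')\le e^{CLK^2N\varphi}$.

Let $\Omega'$ consist of those $\Psi'$ satisfying (3.8) and (3.9) whose normalisation $(\psi_i'/\|\psi_i'\|)_i$ lies in $\Omega$. For large $C_0$,
$$\int_{\Omega'}W_0\,\mathrm d\nu\le e^{CLK^2N\varphi}\mu(\Omega)\le e^{-K^2S}.$$
By Lemma 3.6, every $\Psi\in\mathcal E_*$ has a point $\Psi'\notin\Omega'$ near it. By Lemma 3.8, the normalisation of $\Psi'$ must lie outside $\Omega$. ∎

### 3.1 Momentum sectors: Proof of Lemma 3.5

We refine the loop counting of [1, Section 3.2]. Let $j\not\equiv0$ and let $X$ be a set of sites. The partial trace of $T^j$ over the complement of $X$ equals $2^sU$. Here $s$ is the number of orbits of $x\mapsto x+j$ that miss $X$, and $U$ permutes the spins in $X$ by the first return map. Every orbit has at least two sites, so $s\le(L-|X|)/2$. Taking $X=\emptyset$ gives the bound on $n_k$.

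Next let $X$ be the last $m$ sites. The orbits are the residue classes modulo $\gcd(j,L)$. If $\gcd(j,L)\ge m$, each orbit meets $X$ at most once and $U=1$. Otherwise each orbit meets $X$ and $s=0$. Thus $\operatorname{tr}_D\Pi_k$ is a scalar plus a matrix of norm at most one, which implies (3.4).

For (3.5), we may assume $\langle B\rangle=0$ if $k=k'$. With $B_a=T^{-a}BT^a$,
$$\|\Pi_kB\,\Pi_{k'}\|_2^2=\frac1{L^2}\sum_{a,b}e^{2\pi\mathrm i(ka+k'b)/L}\operatorname{tr}\big(B^*B_aT^{-a-b}\big).$$
The operator $B^*B_a$ acts on a set $X$ of at most $2m$ sites. For $a+b\not\equiv0$, the trace is therefore at most $2^{s+|X|}\langle B^*B\rangle\le M\sqrt N\langle B^*B\rangle$ in modulus.

For $a+b\equiv0$ the trace equals $N|\langle B\rangle|^2+N\langle\mathring B^*\mathring B_a\rangle$, where $\mathring B=B-\langle B\rangle$. The first term contributes zero to the sum. The second vanishes unless the two supports overlap, which happens for at most $2m$ values of $a$. Hence
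$$\|\Pi_kB\,\Pi_{k'}\|_2^2\le\Big(\frac{2m}L+o(1)\Big)\frac NL\langle B^*B\rangle .$$
By (3.4), $\|B\,\Pi_{k'}\|_2^2=(1+o(1))\frac NL\langle B^*B\rangle$. Subtracting and using $2m/L\le1-2\varepsilon$ proves (3.5). ∎

### 3.2 Weight of eigenstates: Proof of Lemma 3.6

Given $\Psi$, let $Q$ be a projection of rank $KM$ on $\mathbb C^D$ with $Q\Psi=\Psi$. The blocks $QhQ$, $Q^\perp hQ$ and $Q^\perp hQ^\perp$ are independent, and $Q^\perp h\Psi$ is a complex Gaussian vector with covariance $Q^\perp\otimes R_\Psi$.

Projecting $\mathbf H\Psi$ onto $\mathbf V'=\mathbf V\cap\ker Q$, we obtain $\mathbb Ee^{-t^2\|\mathbf H\Psi\|^2}\le1/\det_{\mathbf V'}(1+t^2R_\Psi)$. The codimension of $\mathbf V'$ in $\mathbf V$ is at most $K^2M^2$, and $\|R_\Psi\|\le N$ on $\mathbb B$. Cauchy interlacing now gives (3.6).

*Dependence on the energy.* Consider the function
$$\Lambda(h)=\frac{\operatorname{tr}h^2}{2M}+t^2\|(\mathbf H-\mathbf E)\Psi\|^2. \tag{3.10}$$
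Its quadratic part does not depend on $\mathbf E$. Completing the square gives $W_{\mathbf E}=W_0e^{b}$, where $b=b(\mathbf E,\Psi)=\frac12|\mathbf E|^2-\min\Lambda$ is a quadratic form in $\mathbf E$. For $\mathbf E'=\mathbf E/\sqrt{1-\theta}$, it follows that
$$W_{\mathbf E}=W_0^\theta\,W_{\mathbf E'}^{1-\theta}=e^{-\theta b/(1-\theta)}\,W_{\mathbf E'}. \tag{3.11}$$
If $K=1$, then $\Lambda(EQ)=E^2/2$, so $b\ge0$.

*Determinants.* For $\eta\in\{N^{-1},N^{-4}\}$, define
$$\Delta(\mathbf E)=\prod_i\frac{\det\big((H_{k_i}-E_i)^2+\eta^2\big)}{n_{k_i}!\;e^{E_i^2/2}},\qquad Z(\mathbf E)=\mathbb E\,\Delta(\mathbf E)^{-1}.$$
The unit ball of $\mathbb C^n$ has volume $\pi^n/n!$, so Gaussian integration gives
$$\int_{\mathbf V}w_{\mathbf E}(\Psi)\,e^{-t^2\eta^2\|\Psi\|^2}\,\mathrm d\nu=\Delta(\mathbf E)^{-1}. \tag{3.12}$$

Let $\tilde\Delta\le\Delta$ be obtained by capping at $N$ the distances from $E_i$ to the eigenvalues of $H_{k_i}$. Replacing $h$ by $Q^\perp hQ^\perp$ changes $\mathbf H$ by rank at most $2K^2M^2$, and hence changes $\log\tilde\Delta$ by at most $CLK^2M^2$. Since $w_{\mathbf E}(\Psi)$ is independent of $Q^\perp hQ^\perp$, we have
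$$\mathbb E\big[\tilde\Delta\,w_{\mathbf E}(\Psi)\big]\ge e^{-CLK^2M^2}\,W_{\mathbf E}(\Psi)\,\mathbb E\tilde\Delta .$$
Integrating as in (3.12), we find for all $\mathbf E$ that
$$Z(\mathbf E)\;\mathbb E\tilde\Delta(\mathbf E)\le e^{CLK^2M^2}. \tag{3.13}$$
A lower bound on either factor thus gives an upper bound on the other.

First let $K=1$ and $n=n_k$. By (2.1) and (3.4), $\mathbb E\|H_k\psi\|^2\le(n+2M)\|\psi\|^2$. Applying the inequality of arithmetic and geometric means to the eigenvalues of the real covariance of $H_k\psi$, we get
$$\mathbb Ee^{-\|H_k\psi\|^2}\ge\big(1+n^{-1}\mathbb E\|H_k\psi\|^2\big)^{-n}\ge e^{-2M}(1+\|\psi\|^2)^{-n}.$$
Since $b\ge0$, the function $Z(E)$ is even and increasing in $|E|$. Therefore
$$Z(E)\ge Z(0)\ge e^{-2M}\int_n^{2n}\frac{ns^{n-1}}{(1+s)^n}e^{-\eta^2s}\,\mathrm ds\ge e^{-2M},$$
and (3.13) gives
$$\mathbb E\tilde\Delta(E)\le e^{CLM^2}. \tag{3.14}$$

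For the other factor, let $\omega$ be the arcsine law on $[-2a\sqrt n,2a\sqrt n]$, where $1\le a\le2$. It satisfies $\int E^2\,\mathrm d\omega=2a^2n$ and $\int\log|E-x|^2\,\mathrm d\omega\ge\log(a^2n)$ for all real $x$. The latter bound survives capping, because a cap can only be active if $|E-x|\ge N/2$ on the whole support. By Stirling's formula, $\int\log\tilde\Delta\,\mathrm d\omega\ge-Cn(a-1)^2-CL$ for every $h$. Hence (3.13) and Jensen's inequality give
$$\int(\log Z+2M)\,\mathrm d\omega\le CLM^2+Cn(a-1)^2 .$$
The integrand is non-negative and increasing in $|E|$.

Now let $E$ be admissible. In the bulk case, $|E'|\le(2-\kappa/2)\sqrt n$, and $a=1$ gives $\log Z(E')\le CLM^2$. In the full case, $|E'|\le2(1+2\theta)\sqrt n$, and we take $a=1+3\theta$. The mass of $\omega$ beyond $|E'|$ is at least $c\sqrt\theta$, so $\log Z(E')\le CL^2N\delta^6$, whereas $\theta S=L^4N\delta^6$. In both cases,
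$$Z(E)\le Z(E')\le e^{o(\theta S)}. \tag{3.15}$$

For general $K$, apply Markov's inequality to the inverse of each factor of $\Delta$. By (3.15), we have $\tilde\Delta(\mathbf E')=\Delta(\mathbf E')\ge e^{-o(\theta KS)}$ with probability at least $1/2$, and likewise for $\mathbf E$. Using (3.12) and (3.13) with $\eta=1/t$, we conclude for admissible $\mathbf E$ that
$$\int_{\mathbb B}(W_{\mathbf E}+W_{\mathbf E'})\,\mathrm d\nu\le e^{o(\theta K^2S)}. \tag{3.16}$$

*Detecting eigenstates.* In the full case we first check that all eigenvalues are admissible. By [22, Corollary 2.2 and Lemma 2.5], a centred Hermitian Gaussian $n\times n$ matrix $X$ with $\sigma^2=\|\mathbb EX^2\|$ and $v^2=\|\mathrm{Cov}(X)\|$ satisfies
$$\|X\|\le2\sigma+C\sqrt{v\sigma}\,(\log n)^{3/4}+Cvs$$
with probability at least $1-e^{-s^2}$. For $H_k$ we have $\sigma^2\le n_k+2M$ and $v\le M$. Taking $s=L$ gives $\|H_k\|\le2(1+\theta)\sqrt{n_k}$ with very high probability.

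Now take $\eta=1/N$. By (3.14), with very high probability each factor of $\Delta$ is at most $\exp(L^{3/2}M^2)$ at all admissible energies in $N^{-4}\mathbb Z$. Let $\Psi\in\mathcal E_*$, and round its eigenvalues towards zero to a point $\mathbf E$ of this grid. For $\Psi_0=(1-N^{-2})\Psi$ we have $t^2\|(\mathbf H-\mathbf E)\Psi_0\|^2\le K$, so
$$w_{\mathbf E}(\Psi_0+\Phi)+w_{\mathbf E}(\Psi_0-\Phi)\ge2e^{-K}w_{\mathbf E}(\Phi).$$
The points $\Psi_0\pm\Phi$ are near $\Psi$ if all $\|\phi_i\|\le N^{-2}$. Under the normalised Gaussian measure in (3.12), the $\phi_i$ are independent with mean square norm at most $N^{-5}$, so this condition has probability at least $2^{-K}$. Therefore
$$\int_{\text{near }\Psi}w_{\mathbf E}\,\mathrm d\nu\ge(2e)^{-K}\Delta(\mathbf E)^{-1}\ge e^{-o(\theta K^2S)}. \tag{3.17}$$

Call a family of sets $\Omega(h,\mathbf E)\subset\mathbb B$ *negligible* if, for a fixed $c>0$ and all admissible $\mathbf E$,
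$$\mathbb E\int_{\Omega(h,\mathbf E)}w_{\mathbf E}\,\mathrm d\nu\le e^{-c\theta K^2S}.$$
A union of boundedly many negligible families is negligible. Markov's inequality, a union bound over at most $N^{5K}$ grid points, and (3.17) prove the following statement.

**(∗)** *For a negligible family, with very high probability every $\Psi\in\mathcal E_*$, with rounded eigenvalues $\mathbf E$, has a point of $\mathbb B\setminus\Omega(h,\mathbf E)$ near it.*

The set in Lemma 3.6 is negligible by (3.11), (3.16) and Hölder's inequality. ∎

### 3.3 Vectors of low Schmidt rank: Proof of Lemma 3.7

We work on the event $\|h\|\le3\sqrt N$. Let $\Theta=\lceil N^{\varepsilon/4}\rceil$ and $u\ne0$. Denote by $\tau_j$ the distance from $u$ to the vectors of Schmidt rank less than $\Theta^j$, and take the first $j\ge0$ with $\tau_{j+1}\le L^{-2}\tau_j$. Then $\tau_j\ge L^{-2j}\|u\|>0$. Hence $r=\Theta^j\le N^{-\varepsilon}M$ and $j\le2/\varepsilon$. We normalise $\tau_j=1$, so that $\|u\|\le L^{4/\varepsilon}$. It suffices to exclude that the bracket in (3.7) is at most $L^{-2}$.

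Suppose it is. There is a projection $P$ on $\mathbb C^M$ of rank at most $\Theta r$ with $\|P^\perp u\|\le L^{-2}$. Its translate $P'=T^{-m}PT^m$ acts on a disjoint set of sites. The vector $T^mu$ is within $2L^{-2}$ of a phase multiple of $u$, so $\|u-PP'u\|\le4L^{-2}$.

The projection $P$ is specified by at most $\Theta r$ vectors in $\mathbb C^M$, and the range of $PP'$ in $\mathcal H$ has dimension at most $(\Theta r)^2D/M$. The possible vectors $PP'u$ therefore admit a deterministic $L^{-2}$-net whose cardinality has logarithm at most
$$CL\big(\Theta rM+\Theta^2r^2D/M\big)\le N^{-\varepsilon/3}rD. \tag{3.18}$$
Thus some point $v$ of the net, at distance at least $1/2$ from the vectors of Schmidt rank less than $r$, and some integer $|E_0|\le\sqrt N$ satisfy
$$\|\Pi_k(h-E_0)v\|^2\le CN/L^4. \tag{3.19}$$

Fix such $v$ and $E_0$. The eigenvalues $p_1\ge p_2\ge\dots$ of $R_v/M$ obey $\sum_{i\ge r}p_i\ge1/4$. Hence $Y=\min(4rR_v/M,1)$ has trace at least $r$. Let $Q$ be a projection of rank $M$ on $\mathbb C^D$ with $Qv=v$, and put $\Sigma=\Pi_k(Q^\perp\otimes Y)\Pi_k$. Then $0\le\Sigma\le1$, and by (3.4),
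$$\operatorname{tr}\Sigma\ge(n_k/M-2-M)\operatorname{tr}Y\ge\frac{rD}{2L}.$$
Conditionally on $QhQ$, the vector $x=\Pi_k(h-E_0)v$ is complex Gaussian with covariance at least $M\Sigma/(4r)$. Consequently,
$$\mathbb Ee^{-4r\|x\|^2/M}\le\det(1+\Sigma)^{-1}\le2^{-rD/(2L)}.$$
So (3.19) has probability at most $e^{-rD/(4L)}$. By (3.18), a union bound over $v,E_0,j,k$ completes the proof. ∎

### 3.4 Flatness: Proof of Lemma 3.8

The left-hand side of (3.9) is a sum over blocks, each involving at most two vectors. After a union bound over pairs of momenta, we may assume $K\le2$. The exponent in $\varphi$ will be increased finitely many times.

*Comparison with Gaussian measures.* For $\Psi\in\mathbb B$, we round $R_\Psi$ to a matrix $R$ from a fixed set of size $e^{CLM^2}$, in such a way that
$$R_\Psi+t^{-2}\le R\le R_\Psi+(1+N^{-1})t^{-2}.$$
This partitions $\mathbb B$ into cells. Put $\bar n=K^{-1}\dim\mathbf V$, and let $\gamma_R$ be the Gaussian probability measure on $\mathbf V$ with density proportional to $e^{-\bar n\langle\Psi,R^{-1}\Psi\rangle}$. It arises by conditioning a Gaussian vector with covariance $R/\bar n$ to lie in $\mathbf V$, so its covariance is at most $R/\bar n$.

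On the cell of $R$ we have $\langle\Psi,R^{-1}\Psi\rangle=M^{-1}\operatorname{tr}R_\Psi R^{-1}\le K$. Moreover, $\prod_in_{k_i}!\le e^{CL}(\bar n/e)^{K\bar n}$, since $|n_{k_i}-\bar n|\le\sqrt N$. By (3.6), on this cell,
$$W_0\,\mathrm d\nu\le e^{CLM^2-J(R)}\,\mathrm d\gamma_R,\qquad J(R)=\log\det\nolimits_{\mathbf V}R+\log\det\nolimits_{\mathbf V}(R^{-1}). \tag{3.20}$$

We claim that $B=(1+R)^{-1}$ satisfies
$$J(R)\ge\tfrac14\|\boldsymbol\Pi^\perp B\,\boldsymbol\Pi\|_2^2. \tag{3.21}$$
To see this, regard $R$ as an operator on $\mathbf V\oplus\mathbf V^\perp$, with block diagonal part $R_{\rm d}$. The Schur complement formula gives $J(R)=\log\det R_{\rm d}-\log\det R$. By convexity,
$$\partial_sJ(R+s)=\operatorname{tr}(R_{\rm d}+s)^{-1}-\operatorname{tr}(R+s)^{-1}\le0.$$
As $J$ is invariant under inversion, $J(R)\ge J(1+R)=J(B)\ge J(1+B)$. Finally, with $\Gamma=(1+B_{22})^{-1/2}B_{21}(1+B_{11})^{-1/2}$ in the same block decomposition,
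$$J(1+B)=-\log\det(1-\Gamma^*\Gamma)\ge\|\Gamma\|_2^2\ge\tfrac14\|B_{21}\|_2^2 .$$
This proves (3.21).

Let $\mathcal P$ replace each $M\times M$ block of a matrix by its normalised trace. This map is positive and unital, and it is the orthogonal projection onto a subalgebra. By (3.20), the set $\Omega_1=\{J(R)>S\}$ satisfies the hypothesis of Lemma 3.6 and is negligible. Outside it, (3.21) and (3.5) give
$$\|B-\mathcal PB\|_{\rm hs}^2\le CLS/N=CL^3\delta^2. \tag{3.22}$$
This still allows a few very large eigenvalues of $R$ to carry much of its trace, which we exclude next.

*Proof of (3.8).* Let $K=1$, $\Pi=\Pi_k$ and $n=n_k$. For $\psi\in\mathbb B\setminus\Omega_1$, let $P$ be the spectral projection of $R$ onto $(2,\infty)$, and put $u=P\psi$ and $g=P^\perp\psi$. Note that $R_g\le2$. Jensen's inequality gives $\langle B\rangle\ge\frac12-o(1)$, while $B\le\frac13$ on the range of $P$. By (3.22),
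$$\langle P\rangle\le CLS/N\le N^{-\varepsilon}.$$
So $P\mathcal H$ has dimension at most $CLS$. Let $\Pi'$ be the projection onto $\Pi P\mathcal H$, and let $h_*$ minimise (3.10). We claim that each of the conditions
$$\|\Pi^\perp u\|^2\le2L^2S/n,\qquad b(E,\psi)\le S,\qquad\|\Pi'(h-h_*)g\|^2\le2L^2S \tag{3.23}$$
fails only on a negligible family.

For the second condition, this follows from (3.11) and (3.16). For the other two, we use a standard tail bound. A centred Gaussian vector of dimension at most $CLS$, with variance at most $\sigma^2$ in every direction, has squared norm above $\sigma^2L^2S$ with probability at most $e^{-S}$.

Under $\gamma_R$, the vector $\Pi^\perp u=-\Pi^\perp g$ lies in $\Pi^\perp P\mathcal H$ and has covariance at most $2/n$. By (3.20) and $J\ge0$, the first condition fails on a set satisfying the hypothesis of Lemma 3.6.

For the third condition, fix $\psi$ and weight the law of $h$ by $w_E(\psi)/W_E(\psi)$. Then $h-h_*$ is centred Gaussian, with covariance at most the original one. By (2.1), the variance of $(h-h_*)g$ in any direction is at most $\|R_g\|\le2$. Integrating the tail bound against $W_E\,\mathrm d\nu$ and using (3.16) proves the claim.

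By (∗), every eigenvector in $\mathcal E_*$ has a point $\psi\notin\Omega_1$ near it that satisfies (3.23). Being near the eigenvector, it also satisfies $\|(H_k-E)\psi\|\le1$. Strong convexity of $\Lambda$ gives
$$\|h_*-EQ\|_2^2\le2M\big(\Lambda(EQ)-\Lambda(h_*)\big)=2Mb .$$
Since $Qg=g$ and $R_g\le2$, it follows that $\|(h_*-E)g\|^2\le4b$. As $h$ commutes with $P$, the vector $\Pi(h-E)u$ lies in the range of $\Pi'$. Hence
$$\|\Pi(h-E)u\|\le\|(H_k-E)\psi\|+\|(h_*-E)g\|+\|\Pi'(h-h_*)g\|\le CL\sqrt S .$$
Lemma 3.7 now gives $\|u\|\le L^C\delta$.

Every $\psi'$ near the same eigenvector thus satisfies $P^\perp R_{\psi'}P^\perp\le3$ and $\|P^\perp\psi'\|^2\ge1-\varphi$. By the min–max principle, $R_{\psi'}$ has at most $\operatorname{rank}P\le\varphi M$ eigenvalues above $3$, and $\|\hat\psi'\|^2=\langle\min(R_{\psi'},3)\rangle\ge\|P^\perp\psi'\|^2$. This proves (3.8).

*Proof of (3.9).* Given $\Psi\in\mathcal E_*$, use (∗) to choose $\Psi'\notin\Omega_1$ near it. Put $\hat R=R_{\hat\Psi'}\le6$ and $\hat B=(1+\hat R)^{-1}$. By (3.8), $\hat R$ differs from $R_{\Psi'}$ by rank at most $4\varphi M$, so $\|\hat B-B\|_{\rm hs}^2\le C\varphi$. Then (3.22) gives $\|\hat B-\mathcal P\hat B\|_{\rm hs}^2\le C\varphi$.

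Both $\hat B$ and $\mathcal P\hat B$ are at least $1/7$, so their inverses are also within $C\sqrt\varphi$ of each other. Thus $\hat R$ is within $C\sqrt\varphi$ of the range of $\mathcal P$, and hence of $\mathcal P\hat R$. The blocks of $\mathcal P\hat R$ are the scalar products of the $\hat\psi_i'$. These equal $\delta_{ij}+O(\sqrt\varphi)$, because $\Psi$ is orthonormal and
$$\|\psi_i'-\hat\psi_i'\|^2\le\|\psi_i'\|^2-\|\hat\psi_i'\|^2\le\varphi .$$
This proves (3.9) for $\Psi'$. Passing to any other point near $\Psi$ changes $\hat R$ by $O(N^{-2})$ in $\|\cdot\|_{\rm hs}$. ∎

### 3.5 Optimality of the speed of convergence

**Lemma 3.9.** *Fix $\varepsilon>0$. Let $\ell\ge(\frac12+\varepsilon)L$, $K=2$, $k_1=k_2=k$ and $\kappa\le1/2$. There is a deterministic $1$-Lipschitz function $F$ such that, with very high probability,*
$$\sup_{\Psi\in\mathcal E_\kappa}|F(\Psi)-\mu(F)|\ge cL^{-2}K_c^{-1/2}.$$

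*Proof.* Write $n=n_k$. By (3.4) and Gaussian concentration, $\operatorname{tr}H_k^2\le1.1n^2$ with very high probability. So at least half of the eigenvalues $E_\alpha$ lie in $[-\frac32\sqrt n,\frac32\sqrt n]$. For all integers $E$ in this interval, (3.15) and Markov's inequality give, with very high probability,
$$\sum_\alpha\log\frac{(E_\alpha-E)^2+\eta^2}n\ge-2n.$$
The positive terms sum to at most $Cn$. For small $c$, no subinterval of length $c\sqrt n$ can therefore contain $n/6$ eigenvalues. Put $c_\alpha=1$ for the highest $\lfloor n/6\rfloor$ eigenvalues in the interval, $c_\alpha=-1$ for the lowest $\lfloor n/6\rfloor$, and $c_\alpha=0$ otherwise. Then $\sum c_\alpha=0$ and $\sum c_\alpha E_\alpha\ge cn^{3/2}$.

If $M\le L^2$, take $F(\psi,\phi)=\frac12|\langle\psi,\phi\rangle|$. It vanishes on $\mathcal E_\kappa$, while $\mu(F)\ge cN^{-1/2}\ge cL^{-2}K_c^{-1/2}$.

If $M>L^2$, let $\varrho_\psi=\operatorname{tr}_M|\hat\psi\rangle\langle\hat\psi|$ and
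$$G(\psi,\phi)=(M\operatorname{tr}\varrho_\psi\varrho_\phi)^{1/2}=\sqrt M\,\|\hat\psi^*\hat\phi\|_2 .$$
Then $F=G/4$ is $1$-Lipschitz. The Haar average of $\varrho_\psi$ is at most $M/n$, so $\mu(G)\le M/\sqrt n\le C\sqrt{L/K_c}$.

Consider $Y=\sum c_\alpha\varrho_{\psi_\alpha}$. By (3.8),
$$\operatorname{tr}hY=\sum c_\alpha E_\alpha+O\big(n\sqrt{N\varphi}\big)\ge cn^{3/2}.$$
Since $\operatorname{tr}h^2\le9DN$, the Cauchy–Schwarz inequality gives $M\operatorname{tr}Y^2\ge cn^2/(LK_c)$. On the other hand, with $s=\sup_{\mathcal E_\kappa}|G-\mu(G)|$,
$$M\operatorname{tr}Y^2=\sum_{\alpha,\beta}c_\alpha c_\beta\big(G(\psi_\alpha,\psi_\beta)^2-\mu(G)^2\big)\le3n+n^2s\big(2\mu(G)+s\big).$$
As $M>L^2$, we have $n=o(n^2/(LK_c))$. Hence $s\ge cL^{-3/2}K_c^{-1/2}$. ∎

## 4 Beyond the threshold: Proof of Theorem 3.1(ii)

We make the usual parameter count (cf. [9, 10]) quantitative. Assumption (3.3) is not needed here, and the bound on $n_k$ in Lemma 3.5 did not use it. We may take $L$ large.

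*Multiplicities.* For $h=\sigma_1^{(3)}$, the Hamiltonian is the total magnetisation. Since $\operatorname{tr}T^j\le\sqrt N$ for $j\not\equiv0$, its multiplicities in each sector are at most
$$p_0=\Big\lfloor L^{-1}\tbinom L{\lfloor L/2\rfloor}+\sqrt N\Big\rfloor\le CNL^{-3/2}.$$
Having an eigenvalue of multiplicity above $p_0$ is an algebraic condition on $h$. As it fails for one $h$, it fails almost surely.

Let $\mathcal X$ consist of all $\Psi\in\mathbb S$ such that, for some Hermitian $h$, each $\psi_i$ lies in an eigenspace of $H_{k_i}$ of dimension at most $p_0$. Then $\mathcal E\subset\mathcal X$ almost surely. We write $P_1,\dots,P_K$ for the projections onto these eigenspaces.

*Counting eigenspaces.* If $E$ is an eigenvalue of $H_k$ of multiplicity $p$, its spectral projection is
$$\frac{p\,\partial_E^{p-1}\operatorname{adj}(E-H_k)}{\partial_E^p\det(E-H_k)}.$$
Fix the $K$ multiplicities, for which there are at most $N^K$ choices. The real and imaginary parts of the entries of the $P_i$ are then ratios of polynomials of degree at most $N$ in the $q=4^\ell+K$ real variables $(h,\mathbf E)$. Their positions relative to the grid $N^{-3}\mathbb Z\cap[-1,1]$ are determined by the signs of at most $N^7$ such polynomials.

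By Warren's theorem [23], in the form of [24], $s$ real polynomials of degree at most $N$ in $q$ variables realise at most $(CNs)^q$ sign patterns in $\{-,0,+\}^s$. Hence there is a family of at most $e^{CLq}$ tuples $(P_i)$ that approximates all others within $1/N$ in operator norm.

*Overlap with random states.* Let $\phi$ be a uniform unit vector in $\mathbb C^n$, and let $P$ be a projection of rank at most $p_0$. A standard complex Gaussian vector is $\phi$ times an independent radius of mean square $n$, so Jensen's inequality gives $\mathbb Ee^{n\|P\phi\|^2/2}\le2^{p_0}$. Put
$$G(\Phi)^2=\sup_{(P_i)}\frac1K\sum_i\|P_i\phi_i\|^2 .$$
We bound the maximum of the exponentials over the finite family by their sum, and use the independence of the $\phi_i$. This yields
$$\mu(G^2)\le\frac{CL}{KN}(Kp_0+Lq)+\frac C{N^2}\le C\Big(L^{-1/2}+\frac{L^2K_c}K\Big).$$
Finally, $2-2G(\Phi)\le d(\Phi,\mathcal X)^2\le2$, where the upper bound holds because $\mathcal X$ is invariant under changes of phase. Thus $d(\Phi,\mathcal X)\ge\sqrt2\,(1-G(\Phi))$, and (3.2) follows. ∎
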